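# When Can the Severity-Weighted Oracle Be Matched? A Sharp Threshold for Independent Normal Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Sarkar and Zhao derived an oracle multiple testing procedure for a false discovery rate that weights each true discovery by the severity of missing it. These weights are unobserved. We ask how much severity the oracle must capture before a procedure that does not know the prior can match it. For $m$ independent unit-variance normal observations and severity $|\mu|^p$, $p>0$, the critical order is

$$\omega_m=(\log m)^{3p/2}\big/(\log\log m)^{p+1/2}.$$

We construct one procedure that keeps the weighted false discovery proportion at most $\alpha$ with probability at least $1-\gamma$, for every mean vector. For i.i.d. means, under two regularity conditions on the prior, it asymptotically captures as much severity as the oracle of any fixed smaller level whenever that amount is much larger than $\omega_m$. At every smaller order there are regular priors under which the oracle captures at least that much, while any procedure with such a guarantee captures a vanishing fraction of the oracle's amount, except with probability $\gamma+o(1)$.

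**Keywords:** Compound decision theory; Generalized local fdr; Multiple testing; Oracle procedure; Severity function; Weighted false discovery proportion.

## 1. Introduction

In large screening studies, missing a strong effect is usually worse than missing a weak one. An error rate that reflects this depends on the unknown effect sizes. An oracle is not troubled by that. A statistician, however, must show from the data that the discoveries are strong enough to justify the false ones among them. This paper determines when that can be done.

We first recall the approach of He, Sarkar and Zhao (2015), in the model of their numerical studies. The hypotheses $H_i:\mu_i=0$, $i=1,\dots,m$, are tested under

$$X_i\mid\boldsymbol\mu\overset{\rm ind}{\sim}N(\mu_i,1),\qquad \mu_i\overset{\rm iid}{\sim}G,\qquad \pi_0=G(\{0\})\in(0,1).\tag{1.1}$$

We take $m\ge3$ and the severity function $s(\mu)=|\mu|^p$, where $p>0$ and $\int|\mu|^p\,dG<\infty$. Their two suggested choices are $p=1$ and $p=2$. For a rule $\boldsymbol\delta\in\{0,1\}^m$, let

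$$V(\boldsymbol\delta)=\sum_i\delta_iI(\mu_i=0),\qquad S(\boldsymbol\delta)=\sum_i\delta_i|\mu_i|^p$$

be the number of false discoveries and the captured severity. Their weighted error rates are

$${\rm mFDR}^*=\frac{EV(\boldsymbol\delta)}{EV(\boldsymbol\delta)+ES(\boldsymbol\delta)},\qquad {\rm mFNR}^*=\frac{ES(\mathbf 1-\boldsymbol\delta)}{EV(\mathbf 1-\boldsymbol\delta)+ES(\mathbf 1-\boldsymbol\delta)}.$$

Extending Sun and Cai (2007), they minimize mFNR\* subject to ${\rm mFDR}^*\le\alpha$. The solution rejects for small values of the generalized local fdr $\pi_0/\{\pi_0+\Lambda_G(X_i)\}$, where

$$\Lambda_G(x)=\int|\mu|^pe^{\mu x-\mu^2/2}\,dG(\mu).$$

The proof of their Theorem 2.2 shows that this oracle also maximizes $ES$ under the constraint. We call the maximum the oracle's *yield* and write it $\sigma_m(G,\alpha)$. Since $\Lambda_G$ is convex, the oracle rejects outside an interval. They left the construction of a data-driven version open.

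Without $G$, the mFDR\* cannot be controlled for all means, because it equals one at $\boldsymbol\mu=\mathbf 0$ unless the rule almost surely rejects nothing. Benjamini and Hochberg (1995) noted the same for the unweighted rate. We therefore use exceedance control, as in Genovese and Wasserman (2004). Put ${\rm FDP}^*=V/(V+S)$, with $0/0=0$. For $\alpha,\gamma\in(0,1)$, call a procedure *$(\alpha,\gamma)$-valid* if

$$P_{\boldsymbol\mu}({\rm FDP}^*>\alpha)\le\gamma\quad\text{for every }\boldsymbol\mu\in\mathbb R^m.\tag{1.2}$$

The guarantee then holds under every joint prior on the means.

Controlling the ordinary FDR does not give (1.2). If $G$ has equal masses at $0$ and $\mu\ne0$, the FDP\* of the level-$q$ Benjamini–Hochberg procedure tends to $q/\{q+(2-q)|\mu|^p\}$, which is near one for small $\mu$. The difficulty is that the denominator of FDP\*, unlike the number of rejections, is not observed.

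We show that the yield needed for a valid procedure to match the oracle, over regular sequences of priors and with an arbitrarily small fixed loss of level, has the exact order

$$\omega_m=\frac{(\log m)^{3p/2}}{(\log\log m)^{p+1/2}}.\tag{1.3}$$

For quadratic severity this is $(\log m)^3/(\log\log m)^{5/2}$.

A heuristic explains most of (1.3). Take a cut-off $t\approx\sqrt{2\log m}$ that is exceeded by about $v$ nulls. About $v/t^p$ signals of size $t/2$ beyond the cut-off pay for these nulls. But signals of size about $(\log t)/t$ can add $v(t/\log t)^p$ exceedances while contributing little severity. The fluctuations of that count hide the strong signals unless $v\gg t^{3p}/(\log t)^p$. Pooling neighbouring cut-offs gains one more factor $\sqrt{\log t}$. That this factor is exact comes from a dual pair of constructions with entire functions, Lemmas 2.1 and 3.1.

Section 2 develops the procedure and proves that it matches the oracle above (1.3). Section 3 proves the impossibility result below (1.3). Section 4 discusses related work and limitations.

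## 2. A Valid Rule That Matches the Oracle

In this section we (i) estimate the captured severity uniformly over all mean vectors, (ii) turn the estimates into a valid procedure, and (iii) compare that procedure with the oracle. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $Z$ for a standard normal variable. For $D\subset\mathbb R$, the quantities $V(D)$ and $S(D)$ refer to the rule $\delta_i=I(X_i\in D)$, and $v(D)=m\int_D\phi$.

### 2.1. Estimating the captured severity

Fix $\epsilon\in(0,1)$. In this subsection, constants $C$ depend only on $p$ and $\epsilon$. Let $\mathcal T_\epsilon$ be the set of $t\in[-\infty,\infty)$ such that $\bar\Phi(t)=(1+\epsilon)^{-n}\ge\omega_m/m$ for some integer $n\ge0$. Let $\mathcal D_\epsilon$ consist of the regions $(-\infty,-t')\cup(t,\infty)$ with $t,t'\in\mathcal T_\epsilon$.

For the null proportion we use the estimator of Jin (2008), with $\lambda=\sqrt{(\log m)/2}$:

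$$\hat\pi=\frac1m\sum_{i=1}^m\int_{-1}^1(1-|u|)e^{\lambda^2u^2/2}\cos(\lambda uX_i)\,du.\tag{2.1}$$

The $i$th integral is bounded by $m^{1/4}$ in absolute value. Its mean is $2(1-\cos\lambda\mu_i)/(\lambda\mu_i)^2$, which lies in $[0,1]$ and equals one at $\mu_i=0$.

**Proposition 2.1.** *There are statistics $\hat S_\epsilon(D)$, $D\in\mathcal D_\epsilon$, with the following property. Let $\Delta_\epsilon$ be the smallest nonnegative number such that, for all $D\in\mathcal D_\epsilon$,*

$$|\hat S_\epsilon(D)-S(D)|\le\epsilon\{S(D)+v(D)\}+\Delta_\epsilon,\qquad V(D)\le(\hat\pi+\epsilon)v(D)+\Delta_\epsilon.$$

*Then $\sup_{m,\boldsymbol\mu}P_{\boldsymbol\mu}(\Delta_\epsilon>K\omega_m)\to0$ as $K\to\infty$.*

Two lemmas prepare the proof. We use the Paley–Wiener theorem in the following form. If $W$ is entire of exponential type at most $\ell$ and square integrable on the imaginary axis, then $W(z)=\int_{-\ell}^{\ell}e^{yz}c(y)\,dy$, where $2\pi\|c\|_2^2=\int|W(i\xi)|^2d\xi$. If $W(i\xi)$ is real and even, so is $c$.

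**Lemma 2.1.** *For every $\ell\ge1$ there is a real $c\in L^2[-\ell,\ell]$ with $\|c\|_2^2\le C\ell^{-1/2}$ such that $W(z)=\int e^{yz}c(y)\,dy$ lies in $[1-\epsilon,1]$ for $-10\le z\le10$.*

**Proof.** Let $Y$ have the Fejér density $(1-\cos y)/(\pi y^2)$, so that $P(|Y|>y)\le2/y$. The function

$$\chi(u)=P(|Y-\ell u|\le10\ell+2/\epsilon)$$

extends to an even entire function of type at most $\ell$. Hence so does $W(z)=\chi(\sqrt{100-z^2})$. For real $|z|\le10$ we have $1\ge W(z)\ge P(|Y|\le2/\epsilon)\ge1-\epsilon$.

For $u\ge10$ we have $0\le\chi(u)\le C/\{1+\ell(u-10)\}$. Also, $\sqrt{100+\xi^2}-10\ge\min(\xi^2,|\xi|)/21$. Therefore $\int W(i\xi)^2d\xi\le C\ell^{-1/2}$, and the Paley–Wiener theorem gives $c$. ∎

Put $r=2-1/(p+1)$, so that $1<r<2$ and $pr>2p-2$. Define

$$a_t(\mu)=|\mu|^p\bar\Phi(t-\mu),\qquad w_t(\mu)=a_t(\mu)+\bar\Phi(t).$$

**Lemma 2.2.** *For each $t\in[-\infty,\infty)$ there are a function $\psi_t$ and a finite constant $\Omega_t$ such that, for all $\mu\in\mathbb R$ and $X\sim N(\mu,1)$,*

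$$|E_\mu\psi_t(X)-a_t(\mu)|\le\epsilon w_t(\mu),\tag{2.2}$$

$${\rm Var}_\mu\,\psi_t(X)+{\rm Var}_\mu\{|\mu|^pI(X>t)\}\le\Omega_tw_t(\mu)+w_t(\mu)^r.\tag{2.3}$$

*For all sufficiently large $t$, one can take $\Omega_t=Ct^{3p}(\log t)^{-p-1/2}$.*

**Proof.** It suffices to obtain (2.2) with $\epsilon$ multiplied by a factor depending only on $p$. In Steps 1–3, $t$ is sufficiently large and $o(1)$ terms are uniform in $\mu$. We use the bounds

$$\bar\Phi(t-\mu)\le e^{-t|\mu|}\bar\Phi(t)\quad(\mu\le0),\qquad \bar\Phi(t-\mu)\le C(t/\log t)^pw_t(\mu)\quad(\mu\in\mathbb R).\tag{2.4}$$

The first is standard. The second is immediate for $\mu\ge p\log t/(4t)$. For smaller $\mu$, the bound $\phi/\bar\Phi\le2t$ on $(-\infty,t]$ gives $\bar\Phi(t-\mu)\le t^{p/2}\bar\Phi(t)$.

*Step 1: a substitute for $I_t(x)=I(x>t)$ with smaller variance.* Define $T_bf(x)=f(x+b)e^{-bx-b^2/2}$. Direct calculation gives

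$$T_aT_b=T_{a+b},\qquad E_\mu T_bf(X)=e^{-b\mu}E_\mu f(X).\tag{2.5}$$

Take $c$ and $W$ from Lemma 2.1 with $\ell=\min(p,1)(\log t)/20$, and set

$$\Psi=\int_{-\ell}^{\ell}c(y)e^{-y/2}\,T_{-y/t}I_t\,dy.$$

Then $E_\mu\Psi=W(\mu/t-1/2)\bar\Phi(t-\mu)$.

Given $X>t$, the overshoot $X-t$ is stochastically smaller than $|\mu|+|Z|$. Also $T_{-y'/t}I_t(x)\le e^{y'x/t}$. Hence (2.5) gives, for $-\ell\le y'\le y\le\ell$,

$$E_\mu[T_{-y/t}I_t\cdot T_{-y'/t}I_t]\le e^{y\mu/t+yy'/t^2}E_\mu[e^{y'X/t};X>t]\le Ce^{y'}e^{2\ell|\mu|/t}\bar\Phi(t-\mu).$$

Since $\iint|c(y)c(y')|e^{-|y-y'|/2}dy\,dy'\le4\|c\|_2^2$, it follows that

$$E_\mu\Psi^2\le C\ell^{-1/2}e^{2\ell|\mu|/t}\bar\Phi(t-\mu).\tag{2.6}$$

*Step 2: inserting the severity.* Fix an integer $N>p$. For a constant $C_p$ and all $\mu\ge0$,

$$\mu^p=C_p\int_0^\infty(1-e^{-a\mu})^Na^{-1-p}\,da.$$

For real $\mu$, let $g(\mu)$ be the right side with the integral restricted to $[a_0/t,\,t/(2N)]$. For $\mu\ge0$, the omitted parts are at most $C_p\mu^N(a_0/t)^{N-p}/(N-p)$ and $Ct^{-p}$. Choose the constant $a_0>0$ so that the first is at most $\epsilon\mu^p$ on $[0,9t]$.

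Expanding the $N$th power gives $g(\mu)=\int e^{-a\mu}\rho(da)$, where $\rho$ is a signed measure on $[0,t/2]$ of total variation $\|\rho\|\le Ct^p$. Define

$$\psi^0=\int T_a\Psi\,\rho(da),\qquad F(\mu)=g(\mu)W(\mu/t-1/2).$$

Then $E_\mu\psi^0=F(\mu)\bar\Phi(t-\mu)$, and

$$|F(\mu)-\mu^p|\le2\epsilon\mu^p+Ct^{-p},\qquad0\le\mu\le9t.\tag{2.7}$$

For $\mu<0$, we have $|g(\mu)|\le|\mu|^pe^{t|\mu|/2}$. We also have $|W(\mu/t-1/2)|\le e^{|\mu|}$, by Lemma 2.1 if $\mu\ge-9t$ and by $|W(z)|\le\|c\|_1e^{\ell|z|}$ otherwise. By (2.4), both $|E_\mu\psi^0|$ and $a_t(\mu)$ are then at most $|\mu|^pe^{-t|\mu|/4}\bar\Phi(t)\le Ct^{-p}\bar\Phi(t)$. Together with (2.7) and (2.4), this gives

$$|E_\mu\psi^0-a_t(\mu)|\le\{2\epsilon+o(1)\}w_t(\mu),\qquad\mu\le5t.\tag{2.8}$$

For $0\le a\le t/2$, the function $T_a\Psi$ vanishes on $(-\infty,0]$. Thus $(T_a\Psi)^2(x)=e^{-ax-a^2/2}T_a(\Psi^2)(x)\le T_a(\Psi^2)(x)$. Minkowski's inequality, (2.5) and (2.6) yield

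$$E_\mu(\psi^0)^2\le Ct^{2p}\ell^{-1/2}\Big[\max(1,e^{-t\mu/2})\,e^{2\ell|\mu|/t}\,\bar\Phi(t-\mu)\Big].$$

By (2.4), the bracket is at most $\bar\Phi(t)$ for $\mu<0$, and at most $C(t/\log t)^pw_t(\mu)$ for $0\le\mu\le1$. For $1\le\mu\le5t$ it is at most $e^{10\ell}w_t(\mu)\le t^{p/2}w_t(\mu)$. Hence

$$E_\mu(\psi^0)^2\le Ct^{3p}(\log t)^{-p-1/2}w_t(\mu),\qquad\mu\le5t.\tag{2.9}$$

*Step 3: very large means.* Let $\psi_t(x)=\psi^0(x)$ for $x\le3t$, and $\psi_t(x)=x^p$ for $x>3t$.

By (2.5), $\psi^0=\int T_bI_t\,\nu(db)$ for a signed measure $\nu$ on $[-\ell/t,\,t/2+\ell/t]$ with $\|\nu\|\le Ct^pe^\ell$ and $\int e^{-bx}\nu(db)=F(x)$. In particular, $\psi^0(x)=0$ for $x\le0$, and $|\psi^0(x)|\le Ct^pe^{\ell+\ell x/t}$ for $x>0$. For $3t\le x\le9t$ all the indicators $I_t(x+b)$ equal one, so

$$|\psi^0(x)-F(x)|\le\int b^2e^{-bx}|\nu|(db)\le Ct^{p-2}\ell^2e^{10\ell}=o(t^p).$$

With (2.7), this gives $|\psi^0(x)-x^p|\le3\epsilon x^p$ on $[3t,9t]$.

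Let $\mu\le5t$. Considering $\mu\ge t$ and $\mu<t$ separately shows that $t^pP_\mu(X>3t)\le w_t(\mu)$. Moreover,

$$E_\mu[X^{2p}+|\psi^0(X)|;X>9t]\le e^{-t^2}=o(\bar\Phi(t)).$$

Therefore

$$E_\mu|\psi_t-\psi^0|\le\{3\cdot9^p\epsilon+o(1)\}w_t(\mu),\qquad E_\mu\psi_t^2\le E_\mu(\psi^0)^2+Ct^pw_t(\mu).$$

Also $|\mu|^{2p}\bar\Phi(t-\mu)\le Ct^pw_t(\mu)$, using (2.4) for negative $\mu$. With (2.8) and (2.9), this proves both claims for $\mu\le5t$.

Let $\mu>5t$. The event $X\le3t$ has probability at most $\bar\Phi(2\mu/5)$, and on it $|\psi_t(X)-\mu^p|\le C\mu^{p+1}$. Since $E_\mu(|X|^p-\mu^p)^2\le C\mu^{2p-2}$, we get

$$E_\mu(\psi_t(X)-\mu^p)^2+\mu^{2p}P_\mu(X\le t)\le C\mu^{2p-2}.$$

As $w_t(\mu)\ge\mu^p/2$, the bias is $o(w_t(\mu))$ and both variances are $o(w_t(\mu)^r)$.

*Step 4: any fixed $t$.* The function $R(\mu)=a_t(\mu)-E_\mu[|X|^p;X>t]$ is continuous and is $o(w_t(\mu))$ as $|\mu|\to\infty$. Also $w_t\ge\bar\Phi(t)>0$. Multiply $R$ by a wide continuous cut-off and convolve with a narrow Fejér kernel. This gives a real function $R_1(\mu)=\int e^{i\xi\mu}\tilde R(\xi)\,d\xi$ with $|R-R_1|\le\epsilon w_t$, where $\tilde R$ is bounded and compactly supported. Then

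$$\psi_t(x)=|x|^pI_t(x)+\int e^{i\xi x+\xi^2/2}\tilde R(\xi)\,d\xi$$

satisfies (2.2), and its second term is bounded.

The left side of (2.3) is locally bounded in $\mu$. As $\mu\to\pm\infty$ it is $O(1+|\mu|^{2p-2})$ if $\bar\Phi(t-\mu)\to1$, and $O(1)$ otherwise. So (2.3) holds with some finite $\Omega_t$. ∎

**Proof of Proposition 2.1.** Apply Lemma 2.2 with $\epsilon'=\epsilon/6$. If the two tails of $D$ are disjoint, put

$$\hat S_\epsilon(D)=\sum_i\{\psi_t(X_i)+\psi_{t'}(-X_i)\}.$$

Otherwise $D=\mathbb R$, and we put $\hat S_\epsilon(D)=\sum_i\psi_{-\infty}(X_i)$.

Note that $\inf_m\omega_m>0$. The points of $\mathcal T_\epsilon$ belong to a fixed sequence tending to infinity, and they are at most $C\sqrt{\log m}$. Hence $\Omega_t\le C\omega_m$ on $\mathcal T_\epsilon$.

Let $K\ge1$ and consider one tail $(t,\infty)$, with its quantities $S$, $V$, $v$ and $\hat S=\sum_i\psi_t(X_i)$. Put $B=\sum_iw_t(\mu_i)=ES+v$. By (2.3), the variances of $S$ and $\hat S$ are at most $C\omega_mB+B^r$. Also ${\rm Var}\,V\le v$. Writing $m_0$ for the number of true nulls, Chebyshev's inequality shows that

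$$\max(|\hat S-E\hat S|,|S-ES|)\le\epsilon'B+K\omega_m,\qquad V\le(m_0/m+\epsilon')v+K\omega_m,\tag{2.10}$$

except with probability at most

$$C\,\frac{\omega_mB+B^r}{(B+K\omega_m)^2}+\frac{Cv}{(v+K\omega_m)^2}\le C\,(v/\omega_m+K)^{r-2}.$$

On (2.10) we have $B\le2(S+v+K\omega_m)$. Using (2.2), we obtain

$$|\hat S-S|\le3\epsilon'B+2K\omega_m\le\epsilon(S+v)+3K\omega_m.$$

Summed over all upper and lower tails, the exceptional probabilities are at most $C\sum_{n\ge0}\{(1+\epsilon)^n+K\}^{r-2}$. This tends to zero as $K\to\infty$.

Finally, $m_0\le m\hat\pi+\epsilon'm+K\omega_m$ except with probability at most $m^{3/2}/(\epsilon'm+K\omega_m)^2\le CK^{-1/2}$. Since $v(D)\le m$, adding the two tails shows that $\Delta_\epsilon\le6K\omega_m$ outside these exceptional events. ∎

### 2.2. The procedure and its optimality

Let $\epsilon_j=2^{-j}$. By Proposition 2.1, we can choose constants $K_j>0$ with $\sup_{m,\boldsymbol\mu}P_{\boldsymbol\mu}(\Delta_{\epsilon_j}>K_j\omega_m)\le\gamma2^{-j}$.

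**Definition 2.1 (The data-driven procedure).** For $1\le j\le m$ and $D\in\mathcal D_{\epsilon_j}$, put

$$\underline S_j(D)=\frac{\hat S_{\epsilon_j}(D)-\epsilon_jv(D)-K_j\omega_m}{1+\epsilon_j},\qquad\overline V_j(D)=(\hat\pi+\epsilon_j)v(D)+K_j\omega_m.$$

Call $(j,D)$ *certified* if $(1-\alpha)\overline V_j(D)\le\alpha\underline S_j(D)$. The procedure $\hat{\boldsymbol\delta}$ chooses a certified pair with the largest $\underline S_j(D)$ and rejects $H_i$ when $X_i\in D$. If no pair is certified, it rejects nothing.

To study its power, we let the prior depend on $m$. Write $\sigma_m=\sigma_m(G_m,\alpha_0)$, and call $(G_m)$ *regular at level $\alpha_0$* if:

- **(C1)** $\liminf_mG_m(\{0\})>0$, and $G_m(0<|\mu|\le K/\sqrt{\log m})\to0$ for every $K$;
- **(C2)** $m\int|\mu|^pI(|\mu|^p>\eta\sigma_m)\,dG_m=o(\sigma_m)$ for every $\eta>0$.

Condition (C1) stops the oracle from gaining by relabelling nulls as tiny signals. Condition (C2) stops it from relying on huge signals that almost never occur. Both hold for every fixed prior in (1.1). They also hold whenever $G_m(\{0\})\to1$, the means are $O(\sqrt{\log m})$ and $\sigma_m\ge\omega_m$.

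**Theorem 2.1.** *(i) The procedure $\hat{\boldsymbol\delta}$ is $(\alpha,\gamma)$-valid for every $m\ge3$.*

*(ii) Let $0<\alpha_0<\alpha$, let $(G_m)$ be regular at level $\alpha_0$, and suppose that $\sigma_m/\omega_m\to\infty$. Then, under (1.1) with $G=G_m$,*

$$S(\hat{\boldsymbol\delta})\ge\{1-o_P(1)\}\sigma_m,\qquad{\rm FDP}^*(\hat{\boldsymbol\delta})\le\alpha+o_P(1).$$

**Proof.** Let $\Delta=\max_{j\le m}(\Delta_{\epsilon_j}-K_j\omega_m)_+$. Every pair satisfies $\underline S_j(D)\le S(D)+\Delta$ and $V(D)\le\overline V_j(D)+\Delta$. Therefore

$$(1-\alpha)V(\hat{\boldsymbol\delta})\le\alpha S(\hat{\boldsymbol\delta})+\Delta.\tag{2.11}$$

Since $P_{\boldsymbol\mu}(\Delta>0)\le\gamma$, part (i) follows. Moreover,

$$P_{\boldsymbol\mu}(\Delta>K\omega_m)\le\sum_j\min\Big\{\gamma2^{-j},\ \sup_{m,\boldsymbol\mu}P_{\boldsymbol\mu}(\Delta_{\epsilon_j}>K\omega_m)\Big\},$$

which tends to zero as $K\to\infty$ by dominated convergence. So in part (ii), $\Delta=O_P(\omega_m)=o_P(\sigma_m)$.

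Let $D^*$ be the rejection region of the level-$\alpha_0$ oracle. Then $ES(D^*)=\sigma_m$ and $\pi_0v(D^*)\le\alpha_0\sigma_m/(1-\alpha_0)$. By (C2), the terms of $S(D^*)$ with $|\mu_i|^p>\eta\sigma_m$ have total mean $o(\sigma_m)$. The other terms have total variance at most $\eta\sigma_m^2$. As $\eta$ is arbitrary, $S(D^*)=\{1+o_P(1)\}\sigma_m$. By (C1) and the properties of (2.1), $\hat\pi=\pi_0+o_P(1)$.

Fix $j$. For large $m$, enlarging each tail of $D^*$ to the grid gives a region $D\in\mathcal D_{\epsilon_j}$ with

$$D\supset D^*,\qquad v(D)\le(1+\epsilon_j)\{v(D^*)+2\omega_m\}.$$

Since $S(D)\ge S(D^*)$, Proposition 2.1 gives

$$\frac{\underline S_j(D)}{\sigma_m}\ge1-C\epsilon_j-o_P(1),\qquad\frac{\overline V_j(D)}{\sigma_m}\le\frac{\alpha_0}{1-\alpha_0}+C\epsilon_j+o_P(1).$$

Here $C$ depends only on $\alpha_0$ and $\liminf_m\pi_0$.

As $\alpha_0<\alpha$, for every sufficiently large fixed $j$ this pair is certified with probability tending to one. On that event, $S(\hat{\boldsymbol\delta})\ge\underline S_j(D)-\Delta$. Letting $j\to\infty$ after $m\to\infty$ proves the first claim of (ii). The second then follows from (2.11). ∎

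For a fixed prior no loss of level is needed. This gives the data-driven oracle procedure sought by He, Sarkar and Zhao, for model (1.1) and power severities.

**Corollary 2.1.** *Let $G$ be fixed, with $0<\pi_0<1$ and $\int|\mu|^p\,dG<\infty$. Then $EV(\hat{\boldsymbol\delta})/m$, $ES(\hat{\boldsymbol\delta})/m$ and ${\rm mFDR}^*(\hat{\boldsymbol\delta})$ converge to their values for the level-$\alpha$ oracle. So does ${\rm mFNR}^*(\hat{\boldsymbol\delta})$, provided the oracle does not reject every hypothesis.*

**Proof.** Let $\Gamma(u)=\max\{\int_D\Lambda_G\phi:\int_D\phi=u\}$. The function $\Lambda_G$ is positive, strictly convex and unbounded. By the Neyman–Pearson lemma, $\Gamma$ is therefore continuous and strictly increasing, and $\Gamma(u)/u$ decreases strictly from $+\infty$.

The oracle's region has null probability $u_\alpha$, the largest $u\le1$ with $\Gamma(u)/u\ge\pi_0(1-\alpha)/\alpha$. This is continuous in $\alpha$, and the yield is $m\Gamma(u_\alpha)$. Letting $\alpha_0\uparrow\alpha$ in Theorem 2.1 gives $S(\hat{\boldsymbol\delta})/m\ge\Gamma(u_\alpha)-o_P(1)$.

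Let $\hat u$ be the null probability of the chosen region. The uniform law of large numbers over half-lines gives

$$V(\hat{\boldsymbol\delta})/m=\pi_0\hat u+o_P(1),\qquad S(\hat{\boldsymbol\delta})/m\le\Gamma(\hat u)+o_P(1).$$

Thus $\hat u\ge u_\alpha-o_P(1)$. The bound ${\rm FDP}^*\le\alpha+o_P(1)$ then forces $\hat u\le u_\alpha+o_P(1)$. Hence $(V,S)/m\to(\pi_0u_\alpha,\Gamma(u_\alpha))$ in probability. The expectations converge because $V/m\le1$ and $S/m\le m^{-1}\sum_i|\mu_i|^p$, which is uniformly integrable. ∎

## 3. Priors for Which the Oracle Cannot Be Matched

We now show that $\omega_m$ cannot be replaced by any smaller order. This remains true when the oracle is held to a tiny level $\alpha_0$ and the valid procedure is allowed a level $\alpha$ close to one.

**Theorem 3.1.** *Let $\alpha_0,\alpha,\gamma\in(0,1)$, and let $v_m=o(\omega_m)$. There are priors $G_m$, regular at level $\alpha_0$, with $G_m(\{0\})\to1$ and $\sigma_m=\sigma_m(G_m,\alpha_0)\ge v_m$ for large $m$, such that every sequence of possibly randomized $(\alpha,\gamma)$-valid procedures satisfies*

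$$\limsup_{m\to\infty}P_{G_m}\{S(\boldsymbol\delta_m)>\theta\sigma_m\}\le\gamma\qquad\text{for every }\theta>0.$$

The proof needs a nearly positive mixing density whose Laplace transform is small on a long half-line.

**Lemma 3.1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all sufficiently large $L$, some real $k\in L^2[0,1/4]$ satisfies*

$$\int k=1,\qquad\int k_-\le\eta,\qquad\int_{-\infty}^Lu(y)^2\,dy\le C_\eta\sqrt L,\quad\text{where }u(y)=\int_0^{1/4}e^{yz}k(z)\,dz.$$

**Proof.** For a real Schwartz function $\chi$, define $\kappa$ by $\chi(-\xi^2/2)=\int e^{i\xi\zeta}\kappa(\zeta)\,d\zeta$. The $L^1$ norm of a function is at most a constant times the Sobolev $H^1$ norm of its Fourier transform. So $\chi\mapsto\kappa$ is continuous from Schwartz space into $L^1$.

If $\chi(x)=e^x$ for $x\le0$, then $\kappa=\phi$. Functions with compactly supported Fourier transform are dense in Schwartz space. We can therefore choose such a $\chi$ with $\chi(0)=1$ and $\int\kappa_-<\eta$. Dilating $\chi$ preserves both properties, so we may assume that $\chi$ is entire of type at most $1/4$.

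Define

$$U(y)=\chi\big(L-\sqrt{L^2-y^2}\big)+\chi\big(L+\sqrt{L^2-y^2}\big).$$

This is an even entire function of type at most $1/4$. It is real and rapidly decreasing on the imaginary axis. By the Paley–Wiener theorem, $U(y)=\int_{-1/4}^{1/4}e^{yz}k_L(z)\,dz$ with $k_L$ real and even.

We have

$$U(i\sqrt L\,\xi)=\chi(-d)+\chi(2L+d),\qquad d=d(\xi)=\frac{\xi^2}{1+\sqrt{1+\xi^2/L}}.$$

As $L\to\infty$, $d\to\xi^2/2$ and $d'\to\xi$. For $L\ge1$, also $d\ge\sqrt{1+\xi^2}-1$ and $|d'|\le|\xi|$. Dominated convergence gives $U(i\sqrt L\,\xi)\to\chi(-\xi^2/2)$ in $H^1$. Hence $L^{-1/2}k_L(\cdot/\sqrt L)\to\kappa$ in $L^1$ and in $L^2$. In particular,

$$U(0)=\int k_L\to1,\qquad\int(k_L)_-\to\int\kappa_-,\qquad\|k_L\|_2^2=O(\sqrt L).$$

Let $k=2k_L/U(0)$ on $[0,1/4]$. The first two claims hold for large $L$. By Hilbert's inequality,

$$\int_{-\infty}^0u^2=\iint\frac{k(z)k(z')}{z+z'}\,dz\,dz'\le\pi\|k\|_2^2=O(\sqrt L).$$

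For $0\le y\le L$, both arguments of $\chi$ in $U(y)$ are at least $y^2/(2L)$. So $|U(y)|\le C_\eta/(1+y^2/L)$, and $\int_0^LU^2=O(\sqrt L)$. The identity $u(y)=2U(y)/U(0)-u(-y)$ finishes the proof. ∎

**Proof of Theorem 3.1.** Increasing $v_m$ if necessary, assume that $v=v_m\ge\omega_m/\log\log m$. Define $t$ by $m\bar\Phi(t)=v$. Then

$$t\sim\sqrt{2\log m},\qquad\omega_m\asymp t^{3p}(\log t)^{-p-1/2},\qquad t^p=o(v).$$

Fix $\eta\in(0,1)$ and let $m$ be large. Constants $C$ now depend only on $p$, $\alpha_0$ and $\alpha$.

*Step 1: two priors.* Take $k$ and $u$ from Lemma 3.1 with $L=15p\log t$. Put

$$\mu_*=\frac{p\log t}{t},\qquad\pi_*=\frac{\eta}{(\log t)^p},\qquad M=\frac{2^p}{\alpha_0},\qquad\mu(z)=\frac{t+\mu_*}{2}+tz.$$

For $z\in[0,1/4]$ we have $\mu(z)\in[t/2,4t/5]$. Let $J^\pm$ be the image under $z\mapsto\mu(z)$ of the measure

$$Mt^{-p}\,\frac{\phi(t)}{\phi(t-\mu(z))}\,k_\pm(z)\,dz.$$

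Each has mass at most $Ce^{-3t^2/8}=m^{-3/4+o(1)}$. Let $G^\pm$ consist of $J^\pm$, an atom of mass $\pi_0=1-2\pi_*$ at zero, and the remaining mass at $\mu_*$. The remaining mass lies in $[\pi_*,2\pi_*]$. Write $P^\pm$, $f^\pm$ and $\Lambda^\pm$ for the corresponding laws, marginal densities and functions $\Lambda_G$.

The atom at $\mu_*$ contributes at most $2\pi_*\mu_*^pt^p=2p^p\eta$ to $\Lambda^\pm(t)$. The measure $J^\pm$ contributes $Mt^{-p}\int\mu(z)^pk_\pm(z)\,dz$. Therefore

$$1/\alpha_0\le\Lambda^+(t)\le C,\qquad\Lambda^-(t)\le C\eta.\tag{3.1}$$

Both $\Lambda^\pm$ are increasing. Under $G^+$, the rule $I(X_i>t)$ thus has $ES\ge v/\alpha_0$ and $EV\le v$. It follows that $\sigma_m(G^+,\alpha_0)\ge v$.

For $y\ge0$ we have $\Lambda^\pm(t+y/t)\le e^{4y/5}\Lambda^\pm(t)$ and $m\phi(t+y/t)\le2tve^{-y}$. These give the first of the bounds

$$m\int_{t+y/t}^\infty\Lambda^\pm\phi\le10v\Lambda^\pm(t)e^{-y/5},\qquad J^\pm*\phi\le(2/t)^p\Lambda^\pm\phi.\tag{3.2}$$

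The second holds because $\mu(z)\ge t/2$.

*Step 2: the data do not distinguish the priors.* Let $h=(J^+-J^-)*\phi$. Then $f^+-f^-=h-\beta\phi(\cdot-\mu_*)$, where $|\beta|\le m^{-3/4+o(1)}$. Also $f^++f^-\ge\max\{\pi_*\phi(\cdot-\mu_*),|h|\}$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, we obtain

$$m\int\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\frac{2m\beta^2}{\pi_*}+2m\int_{t+L/t}^\infty|h|+\frac{2m}{\pi_*}\int_{-\infty}^{t+L/t}\frac{h(x)^2}{\phi(x-\mu_*)}\,dx.$$

The first term tends to zero. By (3.2), the second is at most $Cve^{-L/5}=Cvt^{-3p}\to0$.

For the third term, the definition of $J^\pm$ gives

$$h(x)=Mt^{-p}\phi(x)e^{(t+\mu_*)(x-t)/2}\,u(t(x-t)).$$

Since $e^{\mu_*t}=t^p$,

$$\frac{h(x)^2}{\phi(x-\mu_*)}=M^2t^{-3p}e^{\mu_*^2/2}\phi(t)e^{-(x-t)^2/2}\,u(t(x-t))^2.$$

Substituting $y=t(x-t)$ and using Lemma 3.1 bounds the third term by

$$\frac{Cv}{\pi_*t^{3p}}\int_{-\infty}^Lu^2=O\!\left(\frac{v(\log t)^{p+1/2}}{t^{3p}}\right)=O(v/\omega_m)\to0.$$

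Squared Hellinger distance is subadditive over products. So the total variation distance between the laws of $\mathbf X$ under $P^+$ and $P^-$ tends to zero.

*Step 3: the consequence of validity under $G^-$.* Let $\boldsymbol\delta$ be $(\alpha,\gamma)$-valid. Conditioning on $\mathbf X$ below includes any auxiliary randomization. Put

$$q=\pi_0\phi/f^-,\qquad Q=\sum_i\delta_iq(X_i),\qquad A=\{Q>\sqrt\eta\,v\}.$$

Under $P^-$ and given $\mathbf X$, the count $V$ is a sum of independent Bernoulli variables, and its mean is $Q$. Hence $P^-(A,\,V<Q/2)\le4/(\sqrt\eta\,v)\to0$.

Write $S=S_1+S_2$, according as $X_i\le t$ or $X_i>t$. We have $E^-(|\mu_i|^p\mid\mathbf X)=\Lambda^-(X_i)q(X_i)/\pi_0$. So (3.1) and (3.2) give $E^-(S_1\mid\mathbf X)\le C\eta Q$ and $E^-S_2\le C\eta v$. By Markov's inequality,

$$P^-\Big(A,\ S\ge\frac{1-\alpha}{2\alpha}Q\Big)\le C\sqrt\eta.$$

On the rest of $A$ we have ${\rm FDP}^*>\alpha$. Validity therefore implies $P^-(A)\le\gamma+C\sqrt\eta+o(1)$. The event $A$ depends only on the data and the randomization, so Step 2 gives

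$$P^+(A)\le\gamma+C\sqrt\eta+o(1).\tag{3.3}$$

*Step 4: the severity captured under $G^+$.* Let $t_1=t+\log(1/\eta)/(4t)$. On $(-\infty,t_1]$, (3.2) gives $J^-*\phi\le\pi_0\phi$ for large $m$, and hence $f^-\le2f^+$. Thus, for $X_i\le t_1$,

$$E^+(|\mu_i|^p\mid\mathbf X)=\frac{\Lambda^+(X_i)\phi(X_i)}{f^+(X_i)}\le C\eta^{-1/4}q(X_i).$$

Using (3.2) for the observations above $t_1$, we get $E^+[S;A^c]\le C\eta^{1/4}v+C\eta^{1/20}v$. Markov's inequality and (3.3) now give

$$P^+(S>\eta^{1/40}v)\le\gamma+C\eta^{1/40}+o(1).$$

For fixed $\eta$, the $o(1)$ term is uniform over valid procedures. Let $\eta=\eta_m\to0$ sufficiently slowly, and take $G_m=G^+$. Condition (C1) holds because $\pi_0\to1$. Condition (C2) holds because $|\mu|^p\le t^p=o(\sigma_m)$ on the support. ∎

**Remark 3.1.** The failure comes from not knowing the prior, rather than from replacing mFDR\* by FDP\*. Under these priors the oracle itself has $S=\{1+o_P(1)\}\sigma_m$ and ${\rm FDP}^*\le\alpha_0+o_P(1)$, by the law of large numbers used in Theorem 2.1. Knowing $\pi_0$ would not help, since the proof uses validity only under $G^-$, which has the same $\pi_0$ as $G^+$. The theorem also covers procedures with $E_{\boldsymbol\mu}{\rm FDP}^*\le q<1$ for all $\boldsymbol\mu$, since these are $(\sqrt q,\sqrt q)$-valid.

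## 4. Concluding Remarks

Weighted false discovery rates go back to Benjamini and Hochberg (1997). The closest data-driven theory is that of Basu, Cai, Das and Sun (2018), who attain the weighted oracle asymptotically. Their weights are known and external to the data. Here the weights are functions of the parameters under test, and the threshold (1.3) is the cost of having to infer them.

Estimating $S(D)$ is a problem about sums of observed and unobserved variables, in the sense of Robbins (1988) and Zhang (2005). Lemma 2.2 is an approximate form of Robbins' "$u,v$" method. For linear payoffs, Chen, Lei, Sudijono, Sun and Xie (2025) give nearly unbiased estimates of the value of normal threshold rules. Their general error bounds for the total payoff are additive, of order $\sqrt m$ up to logarithms. Proposition 2.1 treats every power $p>0$ and every mean vector. Its error is a small fixed multiple of $S(D)+v(D)$ plus a term of order $\omega_m$, so it remains informative for polylogarithmic yields.

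Several related ideas come from elsewhere. Sums of $|\mu_i|^p$ without selection were studied by Cai and Low (2011) and by Collier, Comminges and Tsybakov (2020). Lower confidence bounds for the proportion of sparse signals were developed by Cai, Jin and Low (2007). Means equal to half the cut-off also play a special role in the detection boundary of Ingster (1997) and Donoho and Jin (2004). The square-root substitution in Lemmas 2.1 and 3.1 is a classical device, familiar from the Kaiser window.

Our results concern independent normal errors of known variance and power severity functions. The constants $K_j$ have not been optimized, so Definition 2.1 will be very conservative at ordinary values of $m$. We have not determined what happens at yields of order exactly $\omega_m$, or under dependent errors.

## References

Basu, P., Cai, T. T., Das, K. and Sun, W. (2018). Weighted false discovery rate control in large-scale multiple testing. *J. Amer. Statist. Assoc.* 113, 1172–1183.

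Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57, 289–300.

Benjamini, Y. and Hochberg, Y. (1997). Multiple hypotheses testing with weights. *Scand. J. Statist.* 24, 407–418.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* 35, 2421–2449.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

Collier, O., Comminges, L. and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26, 1989–2020.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

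Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32, 1035–1061.

He, L., Sarkar, S. K. and Zhao, Z. (2015). Capturing the severity of type II errors in high-dimensional multiple testing. *J. Multivariate Anal.* 142, 106–116. arXiv:1403.5609.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. Roy. Statist. Soc. B* 70, 461–493.

Robbins, H. (1988). The $u,v$ method of estimation. In *Statistical Decision Theory and Related Topics IV*, Vol. 1. Springer, New York.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102, 901–912.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2022–2041.
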